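\documentclass[11pt,oneside]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\BR}{\mathrm{br}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\opi}{\overline{\pi}}
\newcommand{\oS}{\overline{S}}
\newcommand{\os}{\overline{s}}
\newcommand{\wpi}{\widehat{\pi}}
\newcommand{\wU}{\widehat{U}}
\newcommand{\weps}{\widehat{\epsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE\bf A Direct Proof of Convergence to Episodic Equilibrium\\ in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
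This paper gives a short, self-contained proof of Sayin's theorem that episodic individual Q-learning converges almost surely to a near episodic equilibrium in zero-sum, identical-interest and certain switching-controller stochastic games (SGs). The assumptions and error bounds are unchanged, for discounted and time-averaged utilities alike, and the underlying finite-horizon approximation theorem is proved in one paragraph. The argument works on single sample paths in discrete time, with no limiting differential equation, chain recurrence or dynamic programming. The paper also proves that every finite two-agent game has at most countably many logit equilibria. This supplies a step that the original proof leaves open, from convergence to a set of equilibria to convergence to a point.
\end{abstract}

\section{Introduction}

In the stochastic games (SGs) of \citet{Shapley53}, the game that learning agents face at a state changes as they learn at other states. \citet{Sayin23} handles this difficulty by cutting time into episodes of a fixed length. Theorem 1 of that paper shows that repeating a near equilibrium of one episode gives a near equilibrium of the SG. The paper culminates in its Theorem 3, which builds on this bound and shows that payoff-based learning dynamics converge to such an \emph{episodic equilibrium}. This paper proves both results at full strength, under the same numbers (see Theorems \ref{thm:approx} and \ref{thm:main}).

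The original convergence proof imports most of its work. Following Lemmas 3.1, 3.2 and 4.1 of \citet{Leslie05}, it passes from the iterates to a differential equation, finds a global attractor, and relates the chain-recurrent sets of this flow to those of a second flow. It then appeals to the Lyapunov functions of \citet{Hofbauer05}, and bounds the error through a further induction on the Bellman equation. The later analysis of individual Q-learning by \citet{Donmez24} also goes through chain-transitive sets of a flow.

The present proof replaces this machinery with three elementary steps:
\begin{itemize}
\item[$(i)$] One linear recursion shows that the Q-estimates track the payoffs against the opponent's averaged strategy.
\item[$(ii)$] Every strict Lyapunov function converges along the averaged strategies. Small perturbations of such a function are again strict Lyapunov functions, and they separate points. Hence the averaged strategies converge.
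\item[$(iii)$] One telescoping sum bounds the gain from deviating within an episode.
\end{itemize}
The only probabilistic limit theorem needed is that $L^2$-bounded martingales converge. Since $(i)$ and $(ii)$ are deterministic, it does not matter that the limiting stage games are random and depend on the play.

One further ingredient has no counterpart in \citep{Sayin23}. In potential games, the chain-recurrence argument leads to a connected \emph{set} of equilibria, whereas the theorem asserts convergence to a \emph{point}, and its backward induction relies on this. Earlier works obtain isolated equilibria from conditions on the game or the exploration level, e.g., see \citep{Swenson19} and \citep[Section 4]{Sayin22}. The theorem has no such condition. Proposition \ref{prop:count} shows by a short algebraic argument that none is needed. For zero-sum stage games, a single line can take its place (see Remark \ref{rem:zs}).

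Several ideas come from earlier work. The episode-by-episode comparison, the backward induction, the reachability argument and the treatment of switching controllers are from \citep{Sayin22,Sayin23}. In particular, the proof of Theorem \ref{thm:approx} is the original comparison with its auxiliary best response and truncated utilities removed. Step $(i)$ is a discrete form of the observation of \citet{Leslie05} that the estimates are asymptotically belief-based. Auxiliary averaged strategies also appear in \citep{Sayin21}, and absorbing noise into a tail sum is standard \citep{Kushner03}. The Lyapunov functions are those of \citet{Hofbauer05}; see also \citep{Hofbauer02}. Criteria like Proposition \ref{prop:lyap}, and the level-crossing argument opening its proof, are classical, e.g., see \citep{Benaim96,Delyon96}. Step $(iii)$ is the performance-difference identity \citep{Kakade02}. Finally, Proposition \ref{prop:count} borrows the differential forms of \citet{Ax71} and is akin to the countable closure property in \citep{Zilber05}. No result of these papers is invoked in the proofs.

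Section \ref{sec:SG} fixes the model, and Section \ref{sec:approx} proves the approximation bound. Section \ref{sec:dyn} recalls the dynamics, Section \ref{sec:conv} proves their convergence, and Section \ref{sec:conc} concludes.

\section{Stochastic Games and Episodic Equilibrium}\label{sec:SG}

An $N$-agent SG has a finite state set $S$, finite action sets $A^i$, rewards $r^i(s,a)$ and transition probabilities $p(s_+\mid s,a)$, where $a=(a^i)_{i=1}^N$. At stages $k=0,1,\ldots$, the agents observe $s_k$ and randomize independently. A behavioral strategy $\pi^i$ maps histories to the simplex $\Delta^i$ over $A^i$. Agent $i$ has a discount factor $\gamma^i\in[0,1]$ and the utility
\begin{equation}\label{eq:U}
U^i(\pi;s):=\limsup_{K\to\infty}\frac{\E\big[\sum_{k=0}^{K}(\gamma^i)^k r^i(s_k,a_k)\mid s_0=s\big]}{\sum_{k=0}^{K}(\gamma^i)^k}.
\end{equation}
The case $\gamma^i=1$ is the time average. Taking the upper limit also covers strategies for which the limit does not exist.

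Fix an episode length $M\geq1$. Stage $k$ has the \emph{substage} $m_k:=k\bmod M$ and the \emph{extended state} $\os_k:=(s_k,m_k)\in\oS:=S\times\{0,\ldots,M-1\}$. A strategy is \emph{episodic} if it has the form $\opi^i:\oS\to\Delta^i$.

\begin{definition}[Episodic Equilibrium]
Given $\epsilon=(\epsilon^i)_{i=1}^N$, a profile $\opi$ of episodic strategies is an $\epsilon$-episodic equilibrium if $U^i(\pi^i,\opi^{-i};s)\leq U^i(\opi;s)+\epsilon^i$ for every agent $i$, behavioral strategy $\pi^i$ and initial state $s$.
\end{definition}

\section{Finite-horizon Approximation}\label{sec:approx}

The utility of a single episode and its total discount weight are
\[
\wU^i(\wpi;s):=\E\Big[\sum_{m=0}^{M-1}(\gamma^i)^m r^i(s_m,a_m)\mid s_0=s\Big]
\quad\text{and}\quad
\Gamma^i:=\sum_{m=0}^{M-1}(\gamma^i)^m.
\]
Thus $\Gamma^i=M$ if $\gamma^i=1$, and $\Gamma^i=(1-(\gamma^i)^M)/(1-\gamma^i)$ otherwise. This notation merges the two cases of each bound in \citep{Sayin23}.

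\begin{theorem}\label{thm:approx}
Let $\opi$ be an episodic profile such that
\begin{equation}\label{eq:near}
\wU^i(\wpi^i,\opi^{-i};s)\leq \wU^i(\opi;s)+\weps^i
\end{equation}
for every agent $i$, state $s$ and behavioral strategy $\wpi^i$ of the $M$-stage game. Then $\opi$ is an $\epsilon$-episodic equilibrium with
\begin{equation}\label{eq:bound}
\epsilon^i=\frac{\weps^i+(\gamma^i)^M\delta^i}{\Gamma^i},
\qquad\text{where}\quad
\delta^i:=\max_{s}\wU^i(\opi;s)-\min_{s}\wU^i(\opi;s).
\end{equation}
\end{theorem}

\begin{proof}
Fix an agent and drop its index. Conditioned on the history at the start of an episode, any deviation is a strategy of the $M$-stage game. Its expected return in that episode, discounted from the episode's start, is therefore at most $\max_s\wU(\opi;s)+\weps$. Under $\opi$, the expected return is at least $\min_s\wU(\opi;s)$. So the deviation gains at most $\weps+\delta$ in each episode, and at most $\weps$ in the first, where the initial states agree. If $\gamma<1$, then $\Gamma U$ is the average of the expected episode returns with weights $(1-\gamma^M)\gamma^{\ell M}$, $\ell\geq0$, and the episodes after the first have total weight $\gamma^M$. If $\gamma=1$, then $\Gamma U$ is their upper Ces\`aro limit, since an unfinished episode is negligible in \eqref{eq:U}. In both cases, the deviation raises $\Gamma U$ by at most $\weps+\gamma^M\delta$.
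\end{proof}

\section{Episodic Individual Q-learning}\label{sec:dyn}

From now on $N=2$, and $j$ denotes the opponent of $i$. Functions of actions extend to mixed strategies by expectation. Fix $\tau>0$. For a payoff vector $q$, define
\[
L(q):=\tau\log\sum_{a}e^{q(a)/\tau}
\quad\text{and}\quad
\BR(q):=\nabla L(q).
\]
The mixed strategy $\BR(q)$ is the entropy-smoothed (logit) best response. It is unchanged when a constant is added to $q$, and it satisfies
\begin{equation}\label{eq:logit}
q(a)=\tau\log \BR(q)(a)+L(q)\quad\forall a.
\end{equation}

In the dynamics of \citet[Algorithm 1]{Sayin23}, agent $i$ keeps arbitrarily initialized estimates $q^i_k:\oS\times A^i\to\R$ and $v^i_k:\oS\to\R$, with the terminal convention $v_k^i(\cdot,M):=0$. At stage $k$, the agent plays $a_k^i\sim\mu_k^i:=\BR(q_k^i(\os_k,\cdot))$ and sets
\begin{align}
v_k^i(\os_k)&=q_k^i(\os_k,\mu_k^i),\label{eq:v}\\
\widehat q^{\,i}_k&=r^i(s_k,a_k)+\gamma^i v_k^i(s_{k+1},m_k+1),\nonumber\\
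q_{k+1}^i(\os_k,a_k^i)&=q_k^i(\os_k,a_k^i)+\min\Big\{1,\frac{\alpha_{c_k}}{\mu_k^i(a_k^i)}\Big\}\big(\widehat q^{\,i}_k-q_k^i(\os_k,a_k^i)\big).\label{eq:q}
\end{align}
All other entries keep their values. Here $c_k$ counts the earlier visits to $\os_k$; counting the current visit as well only shifts the sequence $(\alpha_n)$.

\section{Convergence Results}\label{sec:conv}

This section first treats a single stage game deterministically, and then applies the result along each sample path of the SG. Throughout, ``countable'' includes finite.

\begin{assumption}\label{as:step}
The step sizes $\alpha_n\in[0,1]$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{assumption}

Let $X$ be a compact convex subset of a Euclidean space, and let $F$ be a continuous vector field on $X$ with zero set $Z$. A \emph{strict Lyapunov function} is a $C^1$ function $V$, defined near $X$, such that $\nabla V\cdot F<0$ on $X\setminus Z$.

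\begin{proposition}\label{prop:lyap}
Suppose that Assumption \ref{as:step} holds, $Z$ is countable, and a strict Lyapunov function exists. Then every sequence in $X$ with $z_{n+1}=z_n+\alpha_n(F(z_n)+o(1))$ converges to a point of $Z$.
\end{proposition}

\begin{proof}
Any strict Lyapunov function $V$ satisfies
\[
V(z_{n+1})-V(z_n)=\alpha_n\big(\nabla V(z_n)\cdot F(z_n)+o(1)\big)\to0.
\]
If $V(z_n)$ does not converge, choose $c\notin V(Z)$ strictly between its lower and upper limits. Then $V(z_n)\leq c<V(z_{n+1})$ infinitely often. A cluster point $z$ of these $z_n$ has $V(z)=c$ and $\nabla V(z)\cdot F(z)\geq0$, so $z\in Z$, contrary to the choice of $c$. Hence $V(z_n)$ converges.

Suppose that $(z_n)$ has cluster points $z'\neq z''$. Since $Z$ is countable and compact, some closed spherical shell centered at $z'$ separates $z'$ from $z''$ and misses $Z$. Let $\phi$ be a smooth function equal to $0$ on the inner side of the shell and $1$ on the outer side. On the part of $X$ in the shell, $\nabla V\cdot F$ is bounded away from zero, and off the shell $\nabla\phi=0$. So $V+\varepsilon\phi$ is a strict Lyapunov function for small $\varepsilon>0$. By the first paragraph, $\phi(z_n)$ converges, although it clusters at both $0$ and $1$.

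Therefore $z_n$ has a limit $z$. The terms $F(z)\cdot(z_{n+1}-z_n)=\alpha_n(\|F(z)\|^2+o(1))$ have bounded partial sums, which forces $F(z)=0$.
\end{proof}

In the application, $Z$ is the set of \emph{logit equilibria} of a game $u^1,u^2:A^1\times A^2\to\R$, i.e., the pairs $(z^1,z^2)\in\Delta^1\times\Delta^2$ with $z^i=\BR(u^i(\cdot,z^j))$ for $i=1,2$. Here $u^i(\cdot,z^j)$ is the vector of agent $i$'s payoffs against $z^j$.

The next proof uses three textbook facts. The singular points of an irreducible complex variety form a proper Zariski-closed subset. Any proper Zariski-closed subset of such a variety is a finite union of irreducible varieties of smaller dimension. In characteristic zero, a derivation of a field extends uniquely to each finite extension.

\begin{proposition}\label{prop:count}
For every $\tau>0$, every finite two-agent game has countably many logit equilibria.
\end{proposition}

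\begin{proof}
Fix a reference action $a_0^i$ for each agent, and list the ratios $z^i(a)/z^i(a_0^i)$, $a\neq a_0^i$, as $t_1,\ldots,t_D$. Both strategies are rational functions of $t$. By \eqref{eq:logit}, each equilibrium solves a system
\[
t_l\,e^{-g_l(t)}=1,\qquad l=1,\ldots,D,
\]
where the rational function $g_l$ is a payoff difference divided by $\tau$. Let $O\subset\CC^D$ be the set where all $t_l$ and all denominators are nonzero. We show by induction on $\nu$ that each irreducible $\nu$-dimensional subvariety $Y$ of $O$, including $O$ itself, contains countably many solutions. The case $\nu=0$ is trivial. For $\nu\geq1$, renumber so that $t_1,\ldots,t_\nu$ is a transcendence basis of the function field $\CC(Y)$, and consider on $Y$ the form
\[
\omega:=\bigwedge_{l=1}^{\nu}\Big(\frac{\dd t_l}{t_l}-\dd g_l\Big).
\]

We claim that $\omega\not\equiv0$. In its expansion, every term except $\omega_0:=\bigwedge_{l\leq\nu}\dd t_l/t_l$ has the shape $\dd g_l\wedge\beta=\dd(g_l\beta)$ with $\beta$ closed and rational. So if $\omega\equiv0$, then $\omega_0$ is the differential of a rational form. Writing that form as $\sum_l(-1)^{l-1}h_l\bigwedge_{k\leq\nu,\,k\neq l}\dd t_k/t_k$ with $h_l\in\CC(Y)$ gives
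\[
1=\sum_{l=1}^{\nu}t_l\frac{\partial h_l}{\partial t_l}.
\]
By uniqueness of extension, the derivations $\partial/\partial t_l$ commute with Galois conjugation over $\CC(t_1,\ldots,t_\nu)$. Averaging over the Galois group of a normal closure, we may assume that every $h_l$ lies in $\CC(t_1,\ldots,t_\nu)$. Expand the $h_l$ as iterated Laurent series in $\CC((t_1))\cdots((t_\nu))$. The operator $t_l\,\partial/\partial t_l$ multiplies each monomial by its exponent of $t_l$, so the right-hand side has constant term $0$. This contradiction proves the claim.

Hence, outside a proper Zariski-closed subset $Y'$, the variety $Y$ is smooth and $\omega$ vanishes nowhere. The factors of $\omega$ are the logarithmic differentials of the functions $t_le^{-g_l}$, $l\leq\nu$, which are thus local coordinates on $Y\setminus Y'$ by the inverse function theorem. The solutions in $Y\setminus Y'$ are therefore isolated, and so countable. The induction hypothesis covers $Y'$.
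\end{proof}

Call a function on $A^1\times A^2$ \emph{separable} if it has the form $f^1(a^1)+f^2(a^2)$. The relevant games are those for which
\begin{equation}\label{eq:sep}
u^2-\kappa u^1\text{ is separable for some }\kappa\in\{-1,1\}.
\end{equation}
Zero-sum games satisfy \eqref{eq:sep} with $\kappa=-1$. Potential games, in which each $u^i-\Phi$ depends only on $a^j$ for a common function $\Phi$, satisfy it with $\kappa=1$. The following deterministic statement takes the place of \citep[Theorem 2]{Sayin23}.

\begin{theorem}\label{thm:stage}
Suppose that Assumption \ref{as:step} and \eqref{eq:sep} hold. Let $q_n^i\in\R^{A^i}$, $i=1,2$, be bounded sequences such that, for all large $n$,
\begin{equation}\label{eq:rec}
q_{n+1}^i=(1-\alpha_n)q_n^i+\alpha_n\big(u^i(\cdot,\BR(q_n^j))+e_n^i+\xi_n^i\big),
\end{equation}
where $e_n^i\to0$ and $\sum_n\alpha_n\xi_n^i$ converges. Then $q_n^i\to q^i$ for some vectors satisfying $q^i=u^i(\cdot,\BR(q^j))$, $i=1,2$.
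\end{theorem}

\begin{proof}
Define averaged strategies by $z_0^i:=\BR(q_0^i)$ and $z_{n+1}^i:=(1-\alpha_n)z_n^i+\alpha_n\BR(q_n^i)$. As the $q_n^i$ are bounded, $z_n=(z_n^1,z_n^2)$ stays in the compact convex set $X$ of strategy pairs whose entries are all at least some $\eta>0$. Put
\[
T_n^i:=\sum_{l\geq n}\alpha_l\xi_l^i
\quad\text{and}\quad
d_n^i:=q_n^i-u^i(\cdot,z_n^j)+T_n^i.
\]
By linearity, \eqref{eq:rec} becomes $d_{n+1}^i=(1-\alpha_n)d_n^i+\alpha_n(e_n^i+T_n^i)$. Since $e_n^i+T_n^i\to0$ and $\sum_n\alpha_n=\infty$, we get $d_n^i\to0$, and so
\begin{equation}\label{eq:track}
q_n^i-u^i(\cdot,z_n^j)\to0.
\end{equation}
As $\BR$ is uniformly continuous on bounded sets, $z_{n+1}=z_n+\alpha_n(F(z_n)+o(1))$, where $F(z):=\widehat z-z$ and $\widehat z^{\,i}:=\BR(u^i(\cdot,z^j))$. By Proposition \ref{prop:count}, $F$ has countably many zeros.

It remains to exhibit a strict Lyapunov function. Write $u^2-\kappa u^1=f^1(a^1)+f^2(a^2)$ and define the matrix $B:=u^1+\kappa f^2$. Then $u^1=B-\kappa f^2(a^2)$ and $u^2=\kappa B+f^1(a^1)$. So for $z=(x,y)$ we have $\widehat z=(\widehat x,\widehat y)=(\BR(By),\BR(\kappa B^\top x))$. With logarithms taken entrywise, let
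\[
V(z):=\tau\,z\cdot\log z+\Psi(z),\qquad
\Psi(x,y):=\begin{cases}-x^\top By&\text{if }\kappa=1,\\ L(By)+L(-B^\top x)&\text{if }\kappa=-1.\end{cases}
\]
In both cases,
\[
\nabla\Psi\cdot F=-(\widehat x-x)^\top By-\kappa\,x^\top B(\widehat y-y).
\]
For $\kappa=1$, this is the product rule. For $\kappa=-1$, the chain rule gives $\widehat x^\top B(\widehat y-y)-(\widehat x-x)^\top B\widehat y$, and both expressions equal $x^\top B\widehat y-\widehat x^\top By$. The entries of $\widehat x-x$ and of $\widehat y-y$ sum to zero, so \eqref{eq:logit} turns the right-hand side into $-\tau(\widehat z-z)\cdot\log\widehat z$. Therefore
\[
\nabla V\cdot F=-\tau\,(\widehat z-z)\cdot(\log\widehat z-\log z),
\]
which is negative unless $\widehat z=z$. By Proposition \ref{prop:lyap}, $z_n$ converges to a logit equilibrium $z$. By \eqref{eq:track}, $q_n^i\to q^i:=u^i(\cdot,z^j)$, and $z^j=\BR(q^j)$.
\end{proof}

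\begin{remark}\label{rem:zs}
Proposition \ref{prop:count} is not needed when $\kappa=-1$. By \eqref{eq:logit}, any two zeros $z,z'$ of $F$ then satisfy $\tau(z-z')\cdot(\log z-\log z')=(1+\kappa)(x-x')^\top B(y-y')=0$, so $z=z'$.
\end{remark}

We now return to the SG. Let $G$ be the directed graph on $S$ with an edge $s\to s_+$ whenever $p(s_+\mid s,a)>0$ for some $a$.

\begin{assumption}\label{as:graph}
The graph $G$ is strongly connected and has a cycle whose length is coprime to $M$.
\end{assumption}

\begin{proposition}\label{prop:io}
The estimates are bounded by a deterministic constant, and all probabilities $\mu_k^i(a^i)$ are at least a deterministic $\eta>0$. Under Assumption \ref{as:graph}, almost surely every extended state is visited infinitely often.
\end{proposition}

\begin{proof}
Let $C$ bound the absolute values of the rewards and initial estimates. The updates \eqref{eq:v} and \eqref{eq:q} are convex combinations, so by induction on $k$ the estimates at substage $m$ are bounded by $(M-m)C$. This also gives $\eta$.

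Any two states are joined by a walk that meets the cycle, and extra turns around the cycle give its length any residue modulo $M$. A given extended state is thus reachable from every extended state by a walk of length at most some $K$. Whatever the history, play follows this walk with probability at least $\rho:=(\eta^2p_{\min})^K$, where $p_{\min}$ is the least positive transition probability. So the probability of avoiding that extended state for $nK$ stages after any given stage is at most $(1-\rho)^n\to0$.
\end{proof}

\begin{assumption}\label{as:games}
One of the following holds:
\begin{itemize}
\item[(a)] $r^2=-r^1$ and $\gamma^1=\gamma^2$;
\item[(b)] $r^2=r^1$ and $\gamma^1=\gamma^2$;
\item[(c)] at each state $s$, the game $(r^1(s,\cdot),r^2(s,\cdot))$ is a zero-sum or potential game, and $p(\cdot\mid s,a)$ depends on the action of only one agent. The type of game and the controlling agent may vary with $s$, and $\gamma^1,\gamma^2$ are arbitrary.
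\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that both agents follow the dynamics of Section \ref{sec:dyn} and Assumptions \ref{as:step}--\ref{as:games} hold. Then, almost surely, $(q_k^i,v_k^i)\to(q^i,v^i)$ for $i=1,2$. With $\opi^i(\os):=\BR(q^i(\os,\cdot))$ and $v^i(\cdot,M):=0$, the limits satisfy\footnote{Equation (37b) of \citep{Sayin23} prints $\opi^j$ and $\mathbb{I}_{\{m<M-1\}}$ in the second identity. Its update rule (21) shows that $\opi^i$ and $\mathbb{I}_{\{m<M\}}$ are meant.}
\begin{equation}\label{eq:limit}
q^i(\os,a^i)=Q^i(\os,a^i,\opi^j(\os))
\quad\text{and}\quad
v^i(\os)=q^i(\os,\opi^i(\os))
\end{equation}
for all $\os=(s,m)\in\oS$ and $a^i\in A^i$, where
\begin{equation}\label{eq:Q}
Q^i(\os,a):=r^i(s,a)+\gamma^i\sum_{s_+\in S}p(s_+\mid s,a)\,v^i(s_+,m+1).
\end{equation}
Moreover, with $\delta^i$ as in \eqref{eq:bound}, the profile $\opi$ is an $\epsilon$-episodic equilibrium for
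\begin{equation}\label{eq:final}
\epsilon^i=\frac{(\gamma^i)^M\delta^i}{\Gamma^i}+\tau\log|A^i|.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\os=(s,m)$. By Proposition \ref{prop:io}, its visit times $k_0<k_1<\cdots$ are almost surely finite. Let $\mathcal F_n$ be generated by the history up to and including $s_{k_n}$, and write $q^i_{(n)}:=q^i_{k_n}(\os,\cdot)$. Once $\alpha_n\leq\eta$, the threshold in \eqref{eq:q} is inactive, and
\[
q^i_{(n+1)}=q^i_{(n)}+\alpha_nW_n^i,\qquad
W_n^i(a):=\frac{\mathbb{I}_{\{a^i_{k_n}=a\}}}{\mu^i_{k_n}(a)}\big(\widehat q^{\,i}_{k_n}-q^i_{(n)}(a)\big).
\]
Define $Q_k^i$ by \eqref{eq:Q} with $v_k^i$ in place of $v^i$. Since $v^i_{k_n}$ is $\mathcal F_n$-measurable and the agents randomize independently,
\[
\E[W_n^i\mid\mathcal F_n]=Q^i_{k_n}\big(\os,\cdot,\BR(q^j_{(n)})\big)-q^i_{(n)}.
\]
The martingale differences $\xi_n^i:=W_n^i-\E[W_n^i\mid\mathcal F_n]$ are uniformly bounded and $\sum_n\alpha_n^2<\infty$, so $\sum_n\alpha_n\xi_n^i$ converges almost surely. Fix a sample path on which, for every $\os$ and $i$, all visit times are finite and this series converges.

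We use backward induction on $m$, starting from $v_k^i(\cdot,M)=0$. If $v_k^i(\cdot,m+1)\to v^i(\cdot,m+1)$ for both agents, then $Q_k^i(\os,\cdot)\to u^i:=Q^i(\os,\cdot)$. Hence the sequences $q^i_{(n)}$ satisfy \eqref{eq:rec} with $e_n^i\to0$. Provided that \eqref{eq:sep} holds, Theorem \ref{thm:stage} and \eqref{eq:v} give convergence and \eqref{eq:limit} at substage $m$, as these estimates change only at visits.

To check \eqref{eq:sep} in case (c), note that the rewards satisfy it, and the continuation terms in \eqref{eq:Q} depend on a single action and are thus separable. In cases (a) and (b), where $r^2=\kappa r^1$, add $v^2(\cdot,m+1)=\kappa v^1(\cdot,m+1)$ to the induction hypothesis. It gives $u^2=\kappa u^1$, and then \eqref{eq:limit} gives $v^2(\cdot,m)=\kappa v^1(\cdot,m)$. This completes the induction.

For the error bound, hold the limits fixed and let agent $i$ play any $\wpi^i$ against $\opi^j$ in the $M$-stage game. By \eqref{eq:limit}, the conditional mean of $r^i(s_m,a_m)+\gamma^iv^i(s_{m+1},m+1)$, given the history and $a_m^i$, is $q^i(\os_m,a_m^i)$. Telescoping yields
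\[
\wU^i(\wpi^i,\opi^j;s)-v^i(s,0)=\sum_{m=0}^{M-1}(\gamma^i)^m\,\E\big[q^i(\os_m,a_m^i)-v^i(\os_m)\big].
\]
Each expectation is zero when $\wpi^i=\opi^i$. In general it is at most $\tau\log|A^i|$, because \eqref{eq:logit} with $\mu=\BR(q)$ gives
\[
q(a)-q(\mu)=\tau\log\mu(a)-\tau\,\mu\cdot\log\mu\leq\tau\log|A^i|.
\]
So \eqref{eq:near} holds with $\weps^i=\Gamma^i\tau\log|A^i|$, and Theorem \ref{thm:approx} gives \eqref{eq:final}.
\end{proof}

\section{Conclusion}\label{sec:conc}

This paper reproved the approximation and convergence theorems of \citet{Sayin23} with their original assumptions and bounds. After one use of martingale convergence, the analysis of the dynamics reduces to a linear recursion and a Lyapunov argument on each sample path. The countability of logit equilibria gives convergence to a single episodic profile without any genericity condition. That step is specific to entropy smoothing, and it would be of interest to know which other smoothings have the same property.

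\end{document}
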